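\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Res}{\mathcal R}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Horizon-Free Equilibrium Learning in Regularized Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized fictitious play (GFP) learns entropy-regularized equilibria of mean field games. Eich, Fabian, Cui and Koeppl proved a rate $\mathcal O(1/\tau)$ for its continuous-time version in monotone games, and convergence of a sequential variant for agents with limited lookahead. We show that the discrete algorithm converges linearly, uniformly over all dates, at a speed set by the mixing time $m$ of the dynamics in place of the horizon $T\ge m$. If $\kappa$ is the ratio of interaction strength to temperature, then of order $(\kappa m)^2\log(1/\epsilon)$ iterations suffice, and GFP needs this many in the worst case. For smooth rewards the result extends to transitions that depend on the mean field, up to a size that is also independent of $T$. We then prove that all receding horizon subgames can be learned in parallel. For smooth, quickly mixing games, the number of parallel iterations is independent of $T$ once the lookahead exceeds a multiple of $\kappa\log\kappa$. A game with four states shows that this threshold has the right order, including the logarithm.
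\end{abstract}

\section{Introduction}
Mean field games (MFGs) replace a large population by one representative agent who reacts to the state distribution of the others, the mean field (MF) \citep{LL07}. \citet{EFCK25} study MFGs whose agents choose noisily and look only $H$ steps ahead, and propose generalized fictitious play (GFP) to learn the resulting equilibria.

Their main convergence result concerns entropy-regularized equilibria (RE). For monotone rewards and MF-independent transitions, the exploitability of continuous-time GFP decays as $\mathcal O(1/\tau)$ in the run time $\tau$ \citep[Thm.~2]{EFCK25}. Solving one planning window after another then yields receding horizon (RH) equilibria (their Thm.~3). Their experiments go beyond this theory in three ways. They use discrete iterations with a constant weight, they include MF-dependent transitions, and they update all windows in parallel. In the last case they observe that learning all windows takes hardly more iterations than learning one.

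At a fixed horizon, much is known. The continuous-time argument goes back to \citet{P20}, and in population games to \citet{HS07}. Linear rates for discrete fictitious play were obtained for regularized matrix games \citep{ZZ21}, for potential MFGs \citep{LP23}, and for non-potential MFGs in continuous time and space \citep{Y24}. In finite monotone MFGs, regularized mirror descent converges linearly \citep{IAA24}. So does Mirror-Prox without regularization, under strong monotonicity and a support condition \citep{G26}. The admissible step sizes in the last two works depend on the horizon, and both assume MF-independent transitions. \citet{G26} leave the removal of that assumption open.

Horizon-independent guarantees and MF-dependent transitions are available when the fixed-point map is a contraction \citep{CK21,ABS25,YAB26}, which limits the interaction strength relative to the temperature. Exponential loss of influence between distant dates is classical for monotone equilibria \citep{GMS10}, and long lookahead stabilizes RH linear-quadratic games under spectral conditions \citep{S26}. These last two results describe equilibria and do not analyze a learning process.

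This paper gives horizon-free guarantees for learning at any interaction strength and any positive temperature, without a potential:
\begin{itemize}
\item Discrete GFP converges linearly and uniformly over dates, with optimal dependence on interaction strength, temperature and mixing time (Thms.~\ref{thm:gfp} and~\ref{thm:lower}(a));
\item The same rate holds for weakly MF-dependent transitions, with a tolerance independent of the horizon (Thm.~\ref{thm:kernel});
\item Parallel RH-GFP converges linearly for every lookahead, and within a horizon-free number of iterations above a critical lookahead (Thm.~\ref{thm:rh});
\item The critical lookahead is sharp up to a constant factor for quickly mixing games (Thm.~\ref{thm:lower}(b)).
\end{itemize}

\section{Regularized Equilibria in MFGs}
We recall the model and the two equilibrium notions, and then define the parameter that replaces the horizon in our bounds. Proofs are in the appendix.

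\textit{Notation: Vectors indexed by a finite set carry the $L_1$ norm $\|\cdot\|$. Functions carry $\|\cdot\|_\infty$, and $\osc h=\max h-\min h$. For families of vectors, such as flows and policies, $\|\cdot\|$ is the maximum over the family. The letters $c,C$ denote positive absolute constants, and $C$ may change from line to line.}

\subsection{Mean Field Games}
The state space $\X$ and action space $\U$ are finite, and the dates are $0,\dots,N$ with $N=T-1$. The initial law is $\mu_0$, the transition kernels are $p_t(x'\mid x,u,\mu)$, and the rewards are $r_t(x,\mu)+\bar r_t(x,u)$. A Markov policy $\pi$ played by everyone generates a flow $\mu^\pi$ and an occupancy measure $\rho^\pi$ through $\mu^\pi_0=\mu_0$ and
\[
\rho^\pi_t(x,u)=\mu^\pi_t(x)\pi_t(u\mid x),\qquad
\mu^\pi_{t+1}=\sum_{x,u}\rho^\pi_t(x,u)\,p_t(\cdot\mid x,u,\mu^\pi_t).
\]

\subsection{Notions of Equilibria}
\paragraph{Regularized equilibria.}
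A \emph{belief} is a sequence $z=(z_t)_t$ of laws on $\X$. Fix a temperature $\alpha>0$, and let
\[
J(\pi;z)=\mathbb E\sum_t\big[r_t(x_t,z_t)+\bar r_t(x_t,u_t)-\alpha\log\pi_t(u_t\mid x_t)\big]
\]
be the value of $\pi$ when rewards and kernels are evaluated at $z$. The \emph{response} $\pi(z)$ is the softmax policy given by the soft Bellman recursion, see \eqref{eq:bellman}. It maximizes $J(\cdot\,;z)$. We write $b(z)=\mu^{\pi(z)}$.

\begin{definition}[RE]
A RE is a policy $\pi^*=\pi(\mu^*)$ with $\mu^*=b(\mu^*)$. The regularized exploitability of a policy $\pi$ is $\Ex(\pi)=\max_{\pi'}J(\pi';\mu^\pi)-J(\pi;\mu^\pi)$.
\end{definition}

\paragraph{Receding horizon equilibria.}
Given a lookahead $H\ge1$, \emph{window} $t$ is the game on the dates $t,\dots,n_t$, where $n_t=\min(t+H,N)$. An \emph{ensemble} consists of one policy per window. Only the first decision rule of each is implemented, and window $t$ starts from the law that the implemented rules produce at date $t$. We write $\Ex_t$ for the exploitability in window $t$.

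\begin{definition}[RH RE, \citealp{EFCK25}]
A RH RE is an ensemble whose members are RE of their windows.
\end{definition}

\subsection{Mixing}
For MF-independent kernels, let $P^\pi_{s,t}$ be the matrix that carries a law at date $s$ to date $t$ under $\pi$.

\begin{definition}[Mixing time]
The mixing time is the least integer $m\ge1$ such that $\|P^\pi_{s,s+m}v\|\le\frac12\|v\|$ for all policies $\pi$, all $0\le s\le N-m$, and all vectors $v$ with zero sum.
\end{definition}

The condition is vacuous for $m=T$. Hence $m\le T$ in every game, and the definition imposes no assumption. Our results remain valid if $m$ is replaced by an upper bound.

\section{Learning Regularized MF Equilibria}
We work under the two structural assumptions of \citet{EFCK25}, with a Lipschitz bound in place of differentiability.

\begin{assumption}\label{as:mono}
For all $t,\mu,\mu'$, we have $\ip{\mu-\mu'}{r_t(\cdot,\mu)-r_t(\cdot,\mu')}\le0$ and $\|r_t(\cdot,\mu)-r_t(\cdot,\mu')\|_\infty\le L\|\mu-\mu'\|$.
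\end{assumption}

\begin{assumption}\label{as:indep}
The kernels $p_t$ are constant in their MF argument.
\end{assumption}

Two of the results also need smoothness.

\begin{assumption}\label{as:smooth}
The map $\mu\mapsto r_t(\cdot,\mu)$ is differentiable. Its derivative $D_t(\mu)$, an operator from zero-sum vectors to functions, is $L'$-Lipschitz in $\mu$.
\end{assumption}

Let $R$ bound $|r_t+\bar r_t|$, and set $L'=0$ in statements that do not use Assm.~\ref{as:smooth}. Define
\[
\kappa=1+L/\alpha,\qquad \Lambda=\kappa+m+\log|\U|+(R+L')/\alpha .
\]
Iteration counts will depend on $\Lambda$ only through $\log\Lambda$.

\paragraph{Fictitious play.}
Fix a weight $\beta\in(0,1)$ and put $\gamma=1-\beta$. GFP for RE \citep[Alg.~2]{EFCK25} starts from $z^0=\mu^{\pi^0}$ and $\rho^0=\rho^{\pi^0}$ for an arbitrary policy $\pi^0$, and iterates
\begin{equation}\label{eq:gfp}
z^{k+1}=\beta z^k+\gamma\, b(z^k),\qquad \rho^{k+1}=\beta\rho^k+\gamma\,\rho^{\pi(z^k)} .
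\end{equation}
The averaged policy is $\bar\pi^k_t(u\mid x)\propto\rho^k_t(x,u)$. Our step size condition is
\begin{equation}\label{eq:step}
\gamma\le c\,(\kappa m)^{-2}.
\end{equation}

\begin{theorem}\label{thm:gfp}
Under Assms.~\ref{as:mono} and~\ref{as:indep} and condition \eqref{eq:step}, there is a unique RE, and GFP satisfies, for all $k\ge0$,
\begin{gather}
\Ex(\bar\pi^{k+1})\le(1-\gamma+C\kappa^2m^2\gamma^2)\,\Ex(\bar\pi^k)\le(1-\gamma/2)\,\Ex(\bar\pi^k),\label{eq:expl}\\
\|z^k-\mu^*\|+\|\pi(z^k)-\pi^*\|\le\Lambda^Ce^{-\gamma k/8}.\label{eq:sup}
\end{gather}
\end{theorem}

With the largest step allowed by \eqref{eq:step}, accuracy $\epsilon$ at every date and state takes $\mathcal O(\kappa^2m^2\log(\Lambda/\epsilon))$ iterations. Neither $T$ nor $|\X|$ enters this count. Inequality \eqref{eq:expl} has the form found by \citet{ZZ21} for matrix games. It cannot give \eqref{eq:sup} by itself, because exploitability is a sum over all dates. We obtain \eqref{eq:sup} by showing that exploitability still decreases after it is localized around any one date.

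\paragraph{MF-dependent transitions.}
The localized estimate tolerates errors in the computed flows. This allows us to relax Assm.~\ref{as:indep}.

\begin{theorem}\label{thm:kernel}
Let Assms.~\ref{as:mono} and~\ref{as:smooth} hold, and let $\|p_t(\cdot\mid x,u,\mu)-p_t(\cdot\mid x,u,\mu')\|\le L_p\|\mu-\mu'\|$. Let $m$ be the mixing time of the kernels with $\mu$ frozen at the uniform law. If $L_p\le\Lambda^{-C}$ and \eqref{eq:step} holds, then there is a unique RE, and GFP satisfies \eqref{eq:sup} from every initial policy.
\end{theorem}

The tolerance for $L_p$ shrinks polynomially with $\Lambda$, but $L/\alpha$ may be arbitrarily large. Thus $b$ need not be a contraction.

\paragraph{Parallel computation of RH equilibria.}
Alg.~\ref{alg:rh} keeps a belief $z_t=(z_{t,s})_{s=t}^{n_t}$ for each window and updates all of them in every iteration. It differs from Alg.~4 of \citet{EFCK25} in the law handed to the next window. They pass on the averaged flow, whereas we pass on the flow of the current response, as in the continuous-time formulas of their App.~E. This keeps $z^k_{t,t}=z^k_{t-1,t}$ for all $k$. Consequently, the beliefs $Z^k=(z^k_t)_t$ are exactly the window flows of the averaged ensemble $\bar\pi^k$.

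\begin{algorithm}[ht]
\caption{Parallel RH-GFP for RE.}\label{alg:rh}
\begin{algorithmic}[1]
\STATE Let $z_t^0$ and $\rho^0_t$ be the restrictions of $\mu^{\pi^0}$ and $\rho^{\pi^0}$ to window $t$.
\FOR{$k=0,1,\dots$}
\STATE In every window $t$, compute the response $\pi^{(t)}$ to $z^k_t$.
\STATE Set $\nu_0=\mu_0$ and $\nu_{t+1}=P^{\pi^{(t)}}_{t,t+1}\nu_t$ for $t<N$.
\STATE In every window $t$, apply \eqref{eq:gfp} with the flow and occupancy of $\pi^{(t)}$ started from $\nu_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Applying Thm.~\ref{thm:gfp} to one window after another shows that the RH RE exists and is unique. Let $Z^*$ be its family of window flows, and put
\[
\mathrm{err}_k=\|Z^k-Z^*\|+\max_t\frac{\Ex_t(\bar\pi^k)}{\alpha(H+1)} .
\]

\begin{theorem}\label{thm:rh}
Let Assms.~\ref{as:mono} and~\ref{as:indep} and condition \eqref{eq:step} hold, and run Alg.~\ref{alg:rh} from any $\pi^0$.
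\begin{itemize}
\item[(a)] For every $H$, $\mathrm{err}_k\le\Lambda^{CT}e^{-\gamma k/8}$. Here $m$ may be replaced by $\min(m,H+1)$, also in \eqref{eq:step}.
\item[(b)] If Assm.~\ref{as:smooth} holds and $H\ge C\kappa m^3\log\Lambda$, then
\[
\mathrm{err}_k\le\Lambda^Ce^{-\gamma k/8}.
\]
Moreover, the implemented policy and flow of the RH RE are within $\Lambda^Ce^{-cH/(\kappa m^3)}$ of the full-horizon RE and its flow.
\end{itemize}
\end{theorem}

Part (a) also holds for the hand-over rule of \citet{EFCK25}, as far as $\|Z^k-Z^*\|$ is concerned. Part (b) gives all $T$ windows together an iteration bound of the same order as that for a single window.

In some games, such as deterministic grid worlds, certain policies never mix. Thms.~\ref{thm:gfp} and~\ref{thm:rh} nevertheless hold with an $m$ independent of $T$ whenever the kernel is time-homogeneous and the uniform policy induces an irreducible aperiodic chain. This $m$ depends on the kernel and on $R/\alpha$; see the end of App.~\ref{app:rh}.

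\section{Examples}
Two games show that the step size and the lookahead threshold have the right order. In both, $\X=\{\pm1\}^2$, $\bar r=0$ and
\begin{equation}\label{eq:skew}
r_t(x,\mu)=\tfrac L2\big(x^1\mu[x^2]-x^2\mu[x^1]\big),
\end{equation}
where $\mu[\cdot]$ is the mean under $\mu$. This reward is linear and skew-symmetric. Hence Assms.~\ref{as:mono} and~\ref{as:smooth} hold, with $L'=0$ and $R=L$.

In the \emph{commitment game}, $T=m\ge2$ and $\U=\X$. An agent chooses a state at date $0$ and stays there afterwards. In the \emph{memory game}, $T$ is arbitrary, $\U=\{\pm1\}$ and $\mu_0[x^1]=\frac12$. With probability $\frac12$ the next state is $(u,x^1)$, and otherwise it is uniform. The memory game has mixing time $1$.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] In the commitment game, let $\omega=(m-1)L/(2\alpha)$ and let $\pi^0$ always choose the state $(1,1)$. For every $\gamma\in(0,1)$, either GFP does not converge, or
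\[
\liminf_{k\to\infty}\|z^k-\mu^*\|^{1/k}\ge(1+\omega^{-2})^{-1/2}.
\]
It does not converge if $\gamma>2/(1+\omega^2)$.
\item[(b)] In the memory game, let $\omega=L/(16\alpha)$, let $H\le\omega\log\omega$ be odd, and let $\pi^0$ be uniform. There is an $\epsilon_0>0$, depending only on $\omega$ and $H$, such that for every $T$ and $\gamma$, Alg.~\ref{alg:rh} satisfies
\[
\|Z^k-Z^*\|\ge\epsilon_0\quad\text{and}\quad\max_t\Ex_t(\bar\pi^k)\ge\alpha\epsilon_0\qquad\text{for all }k<T-H.
\]
\end{itemize}
\end{theorem}

For $L\ge\alpha$ and $m\ge2$, part (a) shows that \eqref{eq:step} and the leading term $(\kappa m)^2\log(1/\epsilon)$ are optimal for GFP up to absolute constants. In the memory game $\Lambda\le C\kappa$. There, learning is horizon-free for all $H\ge C\kappa\log\kappa$, while for large $\kappa$ it takes $T-H$ iterations or more for every odd $H\le c\kappa\log\kappa$.

\section{Conclusion}
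The number of iterations that GFP needs in a regularized monotone MFG is governed by the mixing time. This remains true for weakly MF-dependent transitions, and for RH agents whose lookahead exceeds a threshold. We do not know whether the factor $m^3$ in that threshold is necessary. Our results concern RE and their RH versions. They do not cover the two quantal response equilibria of \citet{EFCK25}, or transitions that depend strongly on the MF.

\appendix

\section{Proof of Theorem~\ref{thm:gfp}}
Dividing the rewards by $\alpha$, we assume $\alpha=1$ in all appendices. Put
\[
\theta=2^{-1/m},\qquad\sigma=c_1/(\kappa m^3).
\]
The small absolute constants $c_1$ and $c$ are chosen first, with $e^\sigma\le\theta^{-1/8}$ in particular. The constants in the conditions on $L_p$ and $H$ are chosen last. Since $\Lambda\ge2$, a factor $\Lambda^C$ absorbs absolute constants and powers of $\kappa$, $m$ and $1/\sigma$. Mixing and duality give
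\begin{equation}\label{eq:mix}
\|P^\pi_{s,t}v\|\le2\theta^{t-s}\|v\|\ \text{ for zero-sum }v,\qquad
\osc\big((P^\pi_{s,t})^\top h\big)\le2\theta^{t-s}\osc h .
\end{equation}
By telescoping, $\|\mu^\pi-\mu^{\pi'}\|\le Cm\|\pi-\pi'\|$.

A reward table $g=(g_s(x,u))$ has soft values $V$ and softmax policy $\pi$ given by $V_T=0$ and
\begin{equation}\label{eq:bellman}
V_s(x)=\log\sum_ue^{g_s(x,u)+p_sV_{s+1}(x,u)},\qquad\log\pi_s=g_s+p_sV_{s+1}-V_s .
\end{equation}
The response $\pi(z)$ corresponds to $g_s=r_s(\cdot,z_s)+\bar r_s$. For an occupancy measure $\rho$ with flow $\mu$, define
\[
e_s(\rho,\pi)=\sum_{x,u}\rho_s(x,u)\log\frac{\rho_s(x,u)}{\mu_s(x)\pi_s(u\mid x)}\ \ge0 .
\]
This is convex in $\rho$, by joint convexity of relative entropy. Under Assm.~\ref{as:indep} the flow equations are linear in $\rho$, so occupancy measures form a convex set. Summing the second identity in \eqref{eq:bellman} along the trajectory of a policy $\bar\pi$ gives
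\begin{equation}\label{eq:gap}
J(\pi(z);z)-J(\bar\pi;z)=\sum_se_s(\rho^{\bar\pi},\pi(z)).
\end{equation}
If $\pi^*$ is a RE, monotonicity therefore yields
\begin{equation}\label{eq:unique}
\Ex(\bar\pi)\ge J(\pi^*;\mu^{\bar\pi})-J(\bar\pi;\mu^{\bar\pi})\ge J(\pi^*;\mu^*)-J(\bar\pi;\mu^*)=\sum_se_s(\rho^{\bar\pi},\pi^*).
\end{equation}
So any two RE have the same flow and thus coincide. This is the usual Lasry--Lions argument.

The first lemma quantifies how far a change of rewards is felt. Part (iii) is a block version of the argument of \citet{M96}.

\begin{lemma}\label{lem:loc}
Let the tables $g,g'$ have soft values $V,V'$ and softmax policies $\pi,\pi'$. Put $\delta_j=\|g'_j-g_j\|_\infty$ and $\Delta_s=\sum_{j\ge s}\theta^{j-s}\delta_j$. Then:
\begin{itemize}
\item[(i)] $\osc(V'_s-V_s)+\|\log\pi'_s-\log\pi_s\|_\infty\le C\Delta_s$;
\item[(ii)] $\sum_{a\le s<a'}e_s(\rho^\pi,\pi')\le C\Delta_a^2$ whenever $a<a'\le\min(a+m,T)$;
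\item[(iii)] $\|\mu^{\bar\pi}_t-\mu^\pi_t\|^2\le C\sum_{s<t}\theta^{t-s}e_s(\rho^{\bar\pi},\pi)$ for every policy $\bar\pi$;
\item[(iv)] $\|\mu^\pi_t-\mu^{\pi'}_t\|\le C\sum_j\theta^{|t-j|}\delta_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Along the segment from $g$ to $g'$, the derivative of $V_s$ is $\sum_{j\ge s}P_{s,j}^\top h_j$. Here $P$ belongs to the current softmax policy, and $h_j$ is the average of $g'_j-g_j$ over its actions. Hence $\osc(V'_s-V_s)\le4\Delta_s$ by \eqref{eq:mix}. By \eqref{eq:bellman}, $|\log\pi'_s-\log\pi_s|\le2\delta_s+\osc(V'_{s+1}-V_{s+1})$, and $\Delta_{s+1}\le2\Delta_s$.

(ii) Let $\mathbb P,\mathbb P'$ be the laws of $(x_a,u_a,\dots,x_{a'})$ under $\pi,\pi'$, both started from $\mu^\pi_a$. The sum in (ii) equals $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')$. Put
\[
h=\sum_{a\le s<a'}(g'_s-g_s)(x_s,u_s)+(V'_{a'}-V_{a'})(x_{a'}).
\]
Then $\osc h\le C\Delta_a$, by (i) and $\theta^m=\frac12$. Under either law, the value terms in \eqref{eq:bellman} telescope in expectation. With Pinsker's inequality this gives
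\[
\mathsf D:=\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)=\ip{\mathbb P'-\mathbb P}{h}\le\tfrac12\sqrt{\mathsf D}\,\osc h ,
\]
so $\mathsf D\le C\Delta_a^2$.

(iii) Let $a_i=\max(t-im,0)$ and $\mu=\mu^{\bar\pi}$. Summing over the $i\ge0$ with $a_i>0$,
\[
\mu_t-\mu^\pi_t=\sum_iP^\pi_{a_i,t}\big(\mu_{a_i}-P^\pi_{a_{i+1},a_i}\mu_{a_{i+1}}\big).
\]
Mixing, and Pinsker's inequality for the path laws on each block, give
\begin{equation}\label{eq:blocks}
\|\mu_t-\mu_t^\pi\|\le\sum_i2^{-i}\Big(2\sum_{a_{i+1}\le s<a_i}e_s(\rho^{\bar\pi},\pi)\Big)^{1/2}.
\end{equation}
Now use Cauchy--Schwarz, and $2^{-i}\le2\theta^{t-s}$ on the $i$-th block.

(iv) Apply \eqref{eq:blocks} to the pair $(\pi,\pi')$ and insert (ii). The coefficient of $\delta_j$ is at most $C\sum_a\theta^{t+j-2a}$, where $a$ runs over the block starts with $a\le\min(t,j)$. These are $m$ apart, except possibly for $a=0$. So the sum is at most $C\theta^{|t-j|}$.
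\end{proof}

Taking $g'=0$ in (i) shows that every response has $\osc V_s+\|\log\pi_s\|_\infty\le\Lambda^C$. Part (i) also shows that $z\mapsto\pi(z)$ is $C\kappa m$-Lipschitz. The next lemma is the main estimate.

\begin{lemma}\label{lem:iss}
Under the hypotheses of Thm.~\ref{thm:gfp}, a RE exists and \eqref{eq:expl} holds. Moreover, suppose that beliefs $z^k$ satisfy $z^{k+1}=\beta z^k+\gamma(b(z^k)+\chi^k)$, where $\|\chi^k\|\le ae^{-\gamma k/8}+a'$. Then, whatever $z^0$ is,
\[
\|z^k-\mu^*\|\le\Lambda^C\big((1+a)e^{-\gamma k/8}+a'\big).
\]
\end{lemma}

\begin{proof}
Start from any occupancy measure $\rho^0$, define $\rho^k$ by \eqref{eq:gfp}, and let $\mu^k$ be its flow. Put
\[
d^k=b(z^k)-\mu^k,\qquad o^k=z^k-\mu^k,\qquad f^k=\chi^k-o^k,\qquad e^k_s=e_s(\rho^k,\pi(z^k)).
\]
Then $o^{k+1}=\beta o^k+\gamma\chi^k$ and $z^{k+1}-z^k=\gamma(d^k+f^k)$. Take positive weights $w_s$ with $|\log(w_{s+1}/w_s)|\le\sigma$. Write $E^k=\sum_sw_se^k_s$ and $|y|^2=\sum_sw_s\|y_s\|^2$. Lemma~\ref{lem:loc}(iii) gives
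\begin{equation}\label{eq:dE}
|d^k|^2\le CmE^k .
\end{equation}

\emph{One iteration.} Drop the index $k$ and mark the next iterate by $+$. Let $\pi=\pi(z)$, $\pi^+=\pi(z^+)$ and $\ell=\log\pi^+-\log\pi$. Let $\hat r$ and $\hat V$ be the changes of the rewards and soft values from $z$ to $z^+$. In the notation of Lemma~\ref{lem:loc}, $|\delta|\le\kappa\gamma(|d|+|f|)$ and $|\Delta|\le Cm|\delta|$.

We have $e_s^+=e_s(\rho^+,\pi)-\ip{\rho^+_s}{\ell_s}$, and $e_s(\rho^+,\pi)\le\beta e_s$ by convexity. Since $\rho^\pi-\rho^+=\beta(\rho^\pi-\rho)$, it follows that
\[
e_s^+\le\beta e_s+\beta\ip{\rho^\pi_s-\rho_s}{\ell_s}+e_s(\rho^\pi,\pi^+).
\]
By \eqref{eq:bellman} and the flow equations,
\[
\ip{\rho^\pi_s-\rho_s}{\ell_s}=\ip{d_s}{\hat r_s}+\ip{d_{s+1}}{\hat V_{s+1}}-\ip{d_s}{\hat V_s}.
\]
We multiply by $w_s$, sum over $s$, and bound the three contributions in turn.

First, monotonicity gives $\ip{d_s+f_s}{\hat r_s}\le0$. Hence $\sum_sw_s\ip{d_s}{\hat r_s}\le|f||\delta|$.

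Second, $d_0=0$, $\hat V_T=0$ and each $d_s$ has zero sum. By Lemma~\ref{lem:loc}(i), the value terms add up to
\[
\sum_{s=1}^N(w_{s-1}-w_s)\ip{d_s}{\hat V_s}\le C\sigma|d||\Delta|\le C\sigma m|d||\delta| .
\]

Third, Cauchy--Schwarz gives $\Delta_i^2\le Cm\sum_{j\ge i}\theta^{j-i}\delta_j^2$. Lemma~\ref{lem:loc}(ii) then yields
\[
\sum_sw_se_s(\rho^\pi,\pi^+)\le C\sum_{i\in\{0,m,2m,\dots\}}w_i\Delta_i^2\le Cm|\delta|^2 .
\]
Altogether,
\begin{equation}\label{eq:onestep}
E^+\le\beta E+\kappa\gamma|f|(|d|+|f|)+C\sigma\kappa m\gamma|d|(|d|+|f|)+C\kappa^2m\gamma^2(|d|+|f|)^2 .
\end{equation}
For GFP itself, $f=0$. If also $w\equiv1$, the term with $\sigma$ is absent, and $E^k=\Ex(\bar\pi^k)$ by \eqref{eq:gap}. Thus \eqref{eq:dE} and \eqref{eq:onestep} prove \eqref{eq:expl}. In general we have $\sigma\kappa m\le c_1/m$ and $\kappa^2m\gamma\le c/m$. For small $c$ and $c_1$, Young's inequality and \eqref{eq:dE} turn \eqref{eq:onestep} into
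\begin{equation}\label{eq:lyap}
E^{k+1}\le(1-\gamma/2)E^k+C\gamma\kappa^2m|f^k|^2 .
\end{equation}

\emph{Localization.} Suppose that $\max_se^0_s\le q^2$ and $\|f^k\|\le qe^{-\gamma k/8}+q'$ for all $k$. Iterate \eqref{eq:lyap} with $w_s=e^{-\sigma|s-t|}$, for which $w_t=1$ and $\sum_sw_s\le C/\sigma$. As $t$ is arbitrary, this and \eqref{eq:dE} give
\begin{equation}\label{eq:local}
\max_s\sqrt{e^k_s}+\|d^k\|\le\Lambda^C\big(qe^{-\gamma k/8}+q'\big).
\end{equation}

Put $q_k=(1+a)e^{-\gamma k/8}+a'$. The recursion for $o^k$ gives $\|o^k\|+\|f^k\|\le Cq_k$, and $e^0_s\le\Lambda^C$. So \eqref{eq:local} yields $\max_s\sqrt{e_s^k}\le\Lambda^Cq_k$.

Now restart the recursion from $(z^k,\rho^k)$ with all errors set to zero. After $j$ steps of the restarted sequence, $f$ equals $-\beta^jo^k$. By \eqref{eq:local}, the next step moves the belief by at most $\gamma\Lambda^Cq_ke^{-\gamma j/8}$. The restarted beliefs therefore converge to a point within $\Lambda^Cq_k$ of $z^k$. By continuity this point is fixed by $b$, so it is the flow of the unique RE.
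\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gfp}]
Apply Lemma~\ref{lem:iss} with $\chi=0$, and use that $z\mapsto\pi(z)$ is $C\kappa m$-Lipschitz.
\end{proof}

\section{Proof of Theorem~\ref{thm:kernel}}
We begin with two lemmas on the linearized iteration, which are used again in App.~\ref{app:rh}. For now, let Assms.~\ref{as:mono}--\ref{as:smooth} hold.

Consider a game on the dates $t,\dots,N$, with a fixed initial law and a belief $z$. Let $\pi$ be the response, $b$ its flow, $P=P^\pi$ and $D_j=D_j(z_j)$. Define
\[
W_i=\sum_xb_i(x)\operatorname{Cov}_{u\sim\pi_i(\cdot\mid x)}\big(p_i(\cdot\mid x,u)\big).
\]
This matrix is positive semidefinite, annihilates constants, and satisfies $\ip h{W_ih}\le\|h\|_\infty^2$. Let $M$ be the derivative of $z\mapsto b(z)$, acting on sequences of zero-sum vectors. Differentiating \eqref{eq:bellman} and the flow equation gives $(My)_t=0$ and
\begin{equation}\label{eq:lin}
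(My)_{i+1}=P_{i,i+1}(My)_i+W_i\sum_{j>i}P_{i+1,j}^\top D_jy_j .
\end{equation}
Its blocks are therefore
\begin{equation}\label{eq:M}
M_{s,j}=\sum_{t\le i<\min(s,j)}P_{i+1,s}W_iP_{i+1,j}^\top D_j .
\end{equation}
We extend operators to complex vectors, which changes their norms by a factor of at most $2$.

\begin{lemma}\label{lem:res}
For a suitable absolute constant $C_1\ge1$, let $\Omega=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge\frac12\text{ or }|\zeta|\ge C_1\kappa m\}$.
\begin{itemize}
\item[(i)] For $\zeta\in\Omega$, the operator $\Res=\zeta(\zeta-M)^{-1}$ exists, and $\|\Res_{s,j}\|\le\Lambda^Ce^{-2\sigma|s-j|}$.
\item[(ii)] Suppose that two sets of data $(b_l,\pi_l,D_l)$ differ by at most $\delta$ at all dates $l\le\max(s,j)$. Then, on zero-sum vectors and for $t\le i\le s$,
\[
\|P_{i,s}-P'_{i,s}\|\le\Lambda^C\delta\,\theta^{(s-i)/2},\qquad\|M_{s,j}-M'_{s,j}\|\le\Lambda^C\delta\,\theta^{|s-j|/2}.
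\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use the conjugation method of \citet{CT73}; see \citet{SAZ22} for related decay estimates in optimization. Let $S_{s,i}=P_{i+1,s}W_i^{1/2}$ for $i<s$, and $S_{s,i}=0$ otherwise. This block maps into the zero-sum vectors, with norm at most $C\theta^{s-i}$ from $L_2$ to $L_1$. With $D=\operatorname{diag}(D_j)$ we have $M=SS^\top D$.

Put $K=S^\top DS$. Monotonicity gives $\ip v{D_jv}\le0$ for real zero-sum $v$, so $K+K^\top$ is negative semidefinite. The operator $SS^\top$ is the derivative of the flow with respect to action-independent rewards. By Lemma~\ref{lem:loc}(iv),
\[
\|S^\top h\|_2^2=\ip h{SS^\top h}\le Cm\sum_s\|h_s\|_\infty^2 .
\]
This bound and its dual give $\|K\|_2\le C\kappa m$. For large $C_1$, it follows that $\|(\zeta-K)^{-1}\|_2\le2$ on $\Omega$.

The blocks of $K$ satisfy $\|K_{i,i'}\|_2\le C\kappa m\theta^{|i-i'|}$. By Schur's test, conjugation by $\operatorname{diag}(e^{\pm2\sigma i})$ changes $K$ by an operator of norm at most
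\[
C\kappa m\sum_{l\ge0}\theta^l(e^{2\sigma l}-1)\le C\kappa m^3\sigma\le\tfrac14 .
\]
So the conjugated resolvents have norm at most $4$, and the blocks of $(\zeta-K)^{-1}$ are bounded by $4e^{-2\sigma|i-i'|}$. The claim follows from the identity $\Res=I+S(\zeta-K)^{-1}S^\top D$.

(ii) Replace the factors of $P_{i,s}$ one at a time. By \eqref{eq:mix}, the total change is at most $C\delta(s-i)\theta^{s-i}\le Cm\delta\theta^{(s-i)/2}$. As a map from functions modulo constants to zero-sum vectors, $W_i$ changes by at most $C\delta$. Hence the $i$-th term of \eqref{eq:M} changes by at most $\Lambda^C\delta\theta^{(s+j-2i)/2}$. Now sum over $i$.
\end{proof}

\begin{lemma}\label{lem:contr}
Let $\Phi,\tilde\Phi$ map a finite product of simplices into itself, and let \eqref{eq:step} hold. Suppose that the derivative of $\Phi$ is $\Lambda^C$-Lipschitz, and that its value $A$ at a point $Z^\circ$ satisfies $\|(\zeta-A)^{-1}\|\le\Lambda^C$ on $\Omega$. Then there is an $\eta\ge\Lambda^{-C'}$, with $C'$ depending only on $C$, such that the following holds.

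If $\tilde\Phi-\Phi$ is $\eta$-Lipschitz and $\|\tilde\Phi(Z^\circ)-Z^\circ\|\le\eta$, then $\tilde\Phi$ has a fixed point $Z^*$ with
\[
\|Z^*-Z^\circ\|\le\Lambda^{C'}\|\tilde\Phi(Z^\circ)-Z^\circ\| .
\]
Moreover, the iteration $Z\mapsto\beta Z+\gamma\tilde\Phi(Z)$, started within $\eta$ of $Z^\circ$, is within $e^{-\gamma k/8}$ of $Z^*$ after $k$ steps.
\end{lemma}

\begin{proof}
The contour $\partial\Omega$ encloses the spectrum of $A$ and has length at most $C\kappa m$. On it, for small $c$,
\[
|\beta+\gamma\zeta|^2\le\beta^2+\beta\gamma+(C_1\kappa m\gamma)^2\le1-\gamma/2 .
\]
Cauchy's formula gives $\|(\beta+\gamma A)^k\|\le\Lambda_1(1-\gamma/4)^k$. Here $\Lambda_1\ge1$ is a fixed power of $\Lambda$, which we take large enough to bound the Lipschitz constant of the derivative as well. Define
\[
\|Y\|_*=\sup_{k\ge0}(1-\gamma/4)^{-k}\|(\beta+\gamma A)^kY\| .
\]
Then $\|Y\|\le\|Y\|_*\le\Lambda_1\|Y\|$, and $\beta+\gamma A$ has $\|\cdot\|_*$-norm at most $1-\gamma/4$.

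Put $\varrho=1/(16\Lambda_1^2)$ and $\eta=\varrho/(8\Lambda_1)$. On the ball $\|Z-Z^\circ\|_*\le\varrho$, the iteration map has $\|\cdot\|_*$-Lipschitz constant at most
\[
1-\gamma/4+\gamma\Lambda_1(\Lambda_1\varrho+\eta)\le1-\gamma/8 .
\]
It moves the center by at most $\gamma\Lambda_1\|\tilde\Phi(Z^\circ)-Z^\circ\|\le\gamma\varrho/8$, so it preserves the ball. Banach's theorem gives all claims.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:kernel}]
Let $p^0$ be the frozen kernels, $b$ the flow map of the frozen game, and $\tilde b$ that of the given game. Write $p[z]$ for the kernels evaluated along a belief $z$. They lie in the convex set of kernel sequences within $2L_p\le1/(4m)$ of $p^0$. Under any such sequence and any policy, $m$ steps contract zero-sum vectors by a factor $3/4$. So all these sequences have mixing time at most $3m$.

For $q,q'$ in this set, let $F(z,q,q')$ be the flow under $q'$ of the response to $z$ computed under $q$. Then
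\[
b(z)=F(z,p^0,p^0),\qquad\tilde b(z)=F\big(z,p[z],p[\tilde b(z)]\big).
\]
In \eqref{eq:bellman}, replacing $q$ by $\hat q$ amounts to adding $(\hat q_s-q_s)V^{\hat q}_{s+1}$ to the rewards, and this term is bounded by $\Lambda^C\|\hat q-q\|$. By Lemma~\ref{lem:loc}(i) and telescoping, the response and $F$ are therefore $\Lambda^C$-Lipschitz in all arguments. For small $L_p$, it follows that $\tilde b$ is $\Lambda^C$-Lipschitz and that $\|\tilde b(z)-b(z)\|\le\Lambda^CL_p$.

The derivative $\partial_zF$ is given by \eqref{eq:M}, with the left factor built from $q'$, the right factor from $q$, and $W_i$ replaced by the cross-covariance of $q'_i$ and $q_i$. Replacing factors one at a time, as in Lemma~\ref{lem:res}(ii), shows that $\partial_zF$ is $\Lambda^C$-Lipschitz in all arguments.

Now take two beliefs $z,y$, and put $q=p[z]$, $q'=p[\tilde b(z)]$ and $\Psi=F(\cdot,q,q')-b$. Then
\[
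(\tilde b-b)(z)-(\tilde b-b)(y)=\big[\Psi(z)-\Psi(y)\big]+\big[F(y,q,q')-F(y,p[y],p[\tilde b(y)])\big].
\]
Both brackets are at most $\Lambda^CL_p\|z-y\|$. So $\tilde b-b$ is $\Lambda^CL_p$-Lipschitz.

Apply Lemma~\ref{lem:contr} with $\Phi=b$, $\tilde\Phi=\tilde b$, and $Z^\circ$ the equilibrium flow of the frozen game. The resolvent bound is Lemma~\ref{lem:res}(i). The remaining hypotheses hold when $L_p$ is below a sufficiently negative power of $\Lambda$. By Lemma~\ref{lem:iss} with $a'=\Lambda^CL_p$, GFP comes within $\eta$ of $Z^\circ$ after $\lceil C\gamma^{-1}\log\Lambda\rceil$ iterations, from any initial belief. Since beliefs are never more than $2$ apart and the response is $\Lambda^C$-Lipschitz, \eqref{eq:sup} follows for all $k$. Every fixed point of $\tilde b$ is a constant orbit, so it equals the common limit of all orbits.
\end{proof}

\section{Proof of Theorem~\ref{thm:rh}}\label{app:rh}
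It suffices to bound $\|Z^k-Z^*\|$. Indeed, $\rho^k_t$ is a mixture of $\rho_t^0$, with weight $\beta^k$, and of the response occupancies at iterations $j<k$, with weights $\gamma\beta^{k-1-j}$. By \eqref{eq:gap}, convexity of $e_s$ and Lemma~\ref{lem:loc}(i),
\[
\Ex_t(\bar\pi^k)\le(H+1)\Lambda^C\Big(\beta^k+\gamma\sum_{j<k}\beta^{k-1-j}\|Z^j-Z^k\|\Big).
\]
Thus a bound of order $e^{-\gamma k/8}$ passes from $\|Z^k-Z^*\|$ to $\mathrm{err}_k$ at the cost of a factor $\Lambda^C$.

\paragraph{Proof for arbitrary lookahead.}
Each window has mixing time at most $\min(m,H+1)$. Let $\nu^k_t$ and $\nu^*_t$ be its initial laws at iteration $k$ and at equilibrium. Suppose that $\|\nu^k_t-\nu^*_t\|\le a_te^{-\gamma k/8}$ for all $k$, which holds for $t=0$ with $a_0=0$. Then window $t$ performs GFP for the game started from $\nu^*_t$, with errors $\|\chi^k\|\le\|\nu^k_t-\nu^*_t\|$. Lemma~\ref{lem:iss} gives
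\[
\|z^k_t-z^*_t\|\le\Lambda^C(1+a_t)e^{-\gamma k/8}.
\]
Since responses are Lipschitz, we may take $a_{t+1}=\Lambda^C(1+a_t)$. The same is true if $\nu^k_{t+1}$ is the entry at date $t+1$ of the averaged flow of window $t$, taken with a bounded delay. Induction on $t$ proves (a). \qed

\paragraph{Proof for long lookahead.}
For $n\le N$, let \emph{game $n$} be the game on $0,\dots,N$ with all rewards after date $n$ set to zero. It satisfies the same assumptions. Let $b^n$ be its flow map and $\mu^n$ its equilibrium flow.

On the dates $t,\dots,n_t$, the response of window $t$ is that of game $n_t$, and it depends only on the beliefs at dates $t+1,\dots,n_t$. We may therefore extend window $t$ up to date $N$ by using game $n_t$, without changing the original coordinates. The algorithm becomes
\[
Z^{k+1}=\beta Z^k+\gamma B(Z^k),\qquad B(Z)_{t,s}=P^{\pi^{(t)}}_{t,s}\nu_t\quad(t\le s\le N).
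\]
Each $B(Z)_t$ is part of the flow of a policy assembled from decision rules of responses. Hence $B$ is $C\kappa m^2$-Lipschitz. We will apply Lemma~\ref{lem:contr} at the point $Z^\circ$ with $z^\circ_{t,s}=\mu^{n_t}_s$.

\medskip\noindent\emph{Step 1: the effect of truncation travels at finite speed.}
Let $y^{n,k}$ be the beliefs of GFP in game $n$, started from $\pi^0$. Suppose that two beliefs satisfy $\|y_j-y'_j\|\le q\,\theta^{(n-j)/2}$ for all $j$. Since $\theta^{(n-j)/2}\ge1$ for $j>n$, Lemma~\ref{lem:loc}(iv) gives
\[
\|b^n(y)_s-b^N(y')_s\|\le Cm(\kappa q+R)\theta^{(n-s)/2}.
\]
Induction on $k$ now yields
\begin{equation}\label{eq:speed}
\|y^{n,k}_s-y^{N,k}_s\|+\|b^n(y^{n,k})_s-b^N(y^{N,k})_s\|\le\Lambda^Ce^{C\kappa m\gamma k}\theta^{(n-s)/2}.
\end{equation}
For $s\le n$, take $k=\lfloor8\sigma(n-s)/\gamma\rfloor$ and apply Thm.~\ref{thm:gfp} to both games. For small $c_1$ we obtain
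\begin{equation}\label{eq:turnpike}
\|\mu^n_s-\mu^N_s\|\le\Lambda^Ce^{-\sigma(n-s)}.
\end{equation}
For $s>n$ this bound is trivial.

\medskip\noindent\emph{Step 2: the algorithm comes close to $Z^\circ$.}
Let $(y^n)_n$ be beliefs such that $\|b^{n_t}(y^{n_t})_s-b^N(y^N)_s\|\le\delta$ for all $t$ and all dates $s\in\{t,t+1\}$. Let $Y$ have the entries $y^{n_t}_s$, $s\ge t$. The flow $b^N(y^N)$ satisfies the recursion that defines $\nu_t$ at $Y$, up to a zero-sum error of norm at most $2\delta$ per step. By \eqref{eq:mix}, it stays within $Cm\delta$ of $\nu_t$. Window $t$ and game $n_t$ use the same policy from date $t$ on, so
\begin{equation}\label{eq:shadow}
\|B(Y)_{t,s}-b^{n_t}(y^{n_t})_s\|\le Cm\delta\qquad(s\ge t).
\end{equation}
In the hypothesis, either $n_t=N$ and the difference vanishes, or $n_t-s\ge H-1$. Taking $y^n=\mu^n$ and using \eqref{eq:turnpike}, we get
\begin{equation}\label{eq:resid}
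\|B(Z^\circ)-Z^\circ\|\le\Lambda^Ce^{-\sigma H}.
\end{equation}

Next take $y^n=y^{n,k}$, and call the resulting point $Y^k$. By \eqref{eq:speed} and \eqref{eq:shadow}, $Y^k$ follows the recursion for $Z^k$ up to an error $\gamma\Lambda^Ce^{C\kappa m\gamma k}\theta^{H/2}$ in step $k$. Also $Y^0=Z^0$. Gronwall's inequality bounds $Z^k-Y^k$, and Thm.~\ref{thm:gfp} bounds $Y^k-Z^\circ$. Together they give
\begin{equation}\label{eq:entry}
\|Z^k-Z^\circ\|\le\Lambda^C\big(e^{-\gamma k/8}+e^{C\kappa m^2\gamma k}\theta^{H/2}\big).
\end{equation}

\medskip\noindent\emph{Step 3: perturbations decay from window to window.}
Let $M_t$ be the operator \eqref{eq:M} of window $t$ with its initial law held fixed, and let $U_tv=(P^{\pi^{(t)}}_{t,s}v)_{s\ge t}$. The derivative $A$ of $B$ acts on $Y=(y_t)_t$ by
\begin{equation}\label{eq:A}
(AY)_t=M_ty_t+U_tv_t,\qquad v_0=0,\qquad v_{t+1}=(AY)_{t,t+1}.
\end{equation}
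Explicitly, $v_t=\sum_{i<t}P_{i+1,t}(M_iy_i)_{i+1}$, where $P$ belongs to the implemented policy. By Lemma~\ref{lem:res}(ii), $A$ is thus a $\Lambda^C$-Lipschitz function of the base point. From now on the base point is $Z^\circ$.

Fix $\zeta\in\Omega$, and define
\[
\Res_t=\zeta(\zeta-M_t)^{-1},\qquad G_tv=(\Res_tU_tv)_{t+1}.
\]
Let $M^*_t,U^*_t,\Res^*_t,G^*_t$ be the same objects for game $N$ on the dates $t,\dots,N$, with belief $\mu^N$ and initial law $\mu^N_t$.

We first bound products of the $G_t^*$. By \eqref{eq:lin}, $y=\Res^*_tU^*_tv$ is the unique solution of
\[
y_t=v,\qquad y_{i+1}=P_{i,i+1}y_i+\zeta^{-1}W_i\sum_{j>i}P^\top_{i+1,j}D_jy_j\quad(i\ge t).
\]
The coefficients are those of the full-horizon RE and do not depend on $t$. So the restriction of $y$ to the dates after $t$ solves the problem for $t+1$, with initial value $G^*_tv$. By induction and Lemma~\ref{lem:res}(i),
\begin{equation}\label{eq:prod}
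\|G^*_{s-1}\cdots G^*_tv\|=\|y_s\|\le\Lambda_2e^{-2\sigma(s-t)}\|v\|\qquad(s\ge t),
\end{equation}
where $\Lambda_2\ge1$ is a fixed power of $\Lambda$.

Next we compare $G_t$ with $G^*_t$. By \eqref{eq:turnpike}, \eqref{eq:resid}, Lemma~\ref{lem:loc}(i) and Assm.~\ref{as:smooth}, their data $(b_l,\pi_l,D_l)$ differ by at most $\Lambda^Ce^{-\sigma(t+H-l)}$ at each date $l\ge t$. Lemma~\ref{lem:res}(ii) gives
\[
\sum_j\|(M_t-M^*_t)_{s,j}\|\le\Lambda^Ce^{-\sigma H}e^{\sigma(s-t)},\qquad\|U_t-U^*_t\|\le\Lambda^Ce^{-\sigma H}.
\]
The difference $G_t-G_t^*$ is row $t+1$ of
\[
\Res^*_t\big[\zeta^{-1}(M_t-M^*_t)\Res_tU_t+U_t-U^*_t\big].
\]
Row $t+1$ of $\Res^*_t$ decays like $e^{-2\sigma(s-t)}$, which outweighs the growth $e^{\sigma(s-t)}$. Since $|\zeta|\ge\frac12$, we conclude that $\|G_t-G^*_t\|\le\epsilon:=\Lambda^Ce^{-\sigma H}$.

Expand $G_{s-1}\cdots G_t$ in the differences $G_i-G^*_i$. A term with $l$ differences contains $l+1$ possibly empty products of the form \eqref{eq:prod}. Hence
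\begin{equation}\label{eq:string}
\|G_{s-1}\cdots G_t\|\le\Lambda_2\big(e^{-2\sigma}+\Lambda_2\epsilon\big)^{s-t}\le\Lambda_2e^{-\sigma(s-t)},
\end{equation}
provided that $H\ge C\sigma^{-1}\log\Lambda$.

Finally, suppose that $(\zeta-A)Y=(f_t)_t$. By \eqref{eq:A},
\[
y_t=\zeta^{-1}\Res_t(f_t+U_tv_t),\qquad
v_{t+1}=\zeta y_{t,t+1}-f_{t,t+1}=G_tv_t+(\Res_tf_t-f_t)_{t+1}.
\]
By \eqref{eq:string}, $\|v_t\|\le\Lambda^C\|f\|$ for all $t$, and so $\|Y\|\le\Lambda^C\|f\|$. The space is finite-dimensional, so $\zeta-A$ is invertible, with $\|(\zeta-A)^{-1}\|\le\Lambda^C$ on $\Omega$.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\eta$ be given by Lemma~\ref{lem:contr} for $\Phi=\tilde\Phi=B$. Choose $k_1=\lceil C\gamma^{-1}\log\Lambda\rceil$ so that the first term of \eqref{eq:entry} is at most $\eta/2$ at $k=k_1$. Then choose the constant in $H\ge C\kappa m^3\log\Lambda$ so large that the second term at $k=k_1$, and the right side of \eqref{eq:resid}, are at most $\eta/2$.

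Lemma~\ref{lem:contr} now gives $\|Z^k-Z^*\|\le e^{-\gamma(k-k_1)/8}$ for $k\ge k_1$, where $Z^*$ is a fixed point of $B$. Its restriction to the original windows is the family of flows of the RH RE. For $k<k_1$ the distance is at most $2$, so the bound $\Lambda^Ce^{-\gamma k/8}$ holds for all $k$.

The lemma and \eqref{eq:resid} also give $\|Z^*-Z^\circ\|\le\Lambda^Ce^{-\sigma H}$. With \eqref{eq:turnpike} and Lemma~\ref{lem:loc}(i), this proves the last claim of (b). \qed

\paragraph{Irreducible aperiodic dynamics.}
The proofs of Thms.~\ref{thm:gfp} and~\ref{thm:rh} use mixing only for policies whose decision rules come from \eqref{eq:bellman}, with tables bounded by $R+1$. Suppose that the kernel is time-homogeneous and that, under the uniform policy, all $m_0$-step transition probabilities are at least $p_0>0$. Bounding $V_s$ from below by uniform play for $m_0$ steps gives
\[
\osc V_s\le m_0(2R+2+\log|\U|)+(1-p_0)\osc V_{s+m_0}.
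\]
So $\osc V_s$ is bounded independently of $T$. Hence all these decision rules give each action probability at least $q/|\U|$, for some $q>0$ independent of $T$. Under any such rules, all $m_0$-step probabilities are at least $q^{m_0}p_0$. Doeblin's argument then gives the required contraction with an $m$ independent of $T$.

\section{Proof of Theorem~\ref{thm:lower}}
\paragraph{Commitment game.}
The beliefs of GFP agree at all dates $1,\dots,N$. Let $v=(a,a')$ be their means of $(x^1,x^2)$. By \eqref{eq:skew}, the response has means $(\tanh\omega a',-\tanh\omega a)$. So the RE has $v=0$, and GFP iterates
\[
\psi(a,a')=(\beta a+\gamma\tanh\omega a',\ \beta a'-\gamma\tanh\omega a)
\]
from $v^0=(1,1)$. For $v\ne0$, the inner product of $\psi(v)$ with $(\tanh\omega a,\tanh\omega a')$ is positive. Hence $v^k\neq0$ for all $k$.

The derivative of $\psi$ at $0$ is a rotation multiplied by $(\beta^2+\gamma^2\omega^2)^{1/2}$. If GFP converges, its limit is the RE, and $\|v^{k+1}\|_2/\|v^k\|_2$ tends to this factor. The factor must then be at most $1$, which means $\gamma\le2/(1+\omega^2)$. Finally, Cauchy--Schwarz gives $1=(\beta+\gamma)^2\le(\beta^2+\gamma^2\omega^2)(1+\omega^{-2})$. This proves (a). \qed

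\paragraph{Memory game.}
We first compute the RE of a window with $n=t+H\le N$. Let $a_s,a'_s$ be the believed means of $x^1,x^2$. Backward induction in \eqref{eq:bellman} gives $V_s(x)=v_sx^1+v'_sx^2+\mathrm{const}$, where $v_{n+1}=v'_{n+1}=0$ and
\[
v'_s=-\tfrac L2a_s,\qquad v_s=\tfrac L2a'_s+\tfrac12v'_{s+1}.
\]
The response does not depend on the state, and its mean action is $\bar u_s=\tanh(v_{s+1}/2)$. Along any flow with mean actions $\bar u_s$, we have $a_{s+1}=\bar u_s/2$ and $a'_{s+1}=a_s/2$. Put $h_0=2a_t$ and $h_j=\bar u_{t+j-1}$. The RE of the window is then characterized by
\begin{equation}\label{eq:chain}
\operatorname{artanh}h_j=\omega(h_{j-1}-h_{j+1})\quad(1\le j\le H),\qquad h_{H+1}=0 .
\end{equation}
Write $h_1=\varphi(h_0)$ for $h_0\in[-1,1]$. The Jacobian of \eqref{eq:chain} is a positive diagonal matrix plus a skew-symmetric one, so it is invertible and $\varphi$ is smooth. Clearly $\varphi(0)=0$.

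Multiplying \eqref{eq:chain} by $h_j$ and summing gives $\sum_{j=1}^Hh_j\operatorname{artanh}h_j=\omega h_0h_1$. If $h_0>0$ and $h_1\le0$, then $h_1=\dots=h_H=0$, which contradicts the equation for $j=1$. Thus $\varphi>0$ on $(0,1]$.

Define $\lambda>0$ by $\sinh\lambda=1/(2\omega)$. Since $H$ is odd, the linearization of \eqref{eq:chain} at zero, with $h_0=1$, is solved by
\[
h_j=\frac{e^{\lambda(H+1-j)}-(-1)^je^{-\lambda(H+1-j)}}{2\sinh\lambda(H+1)},
\qquad\text{so}\qquad\varphi'(0)=\frac{\cosh\lambda H}{\sinh\lambda(H+1)} .
\]
Therefore $\varphi'(0)>1$ if and only if
\[
e^{2\lambda H}<\frac{1+e^{-\lambda}}{e^\lambda-1}=\omega(1+e^{-\lambda})^2 .
\]
This holds because $2\lambda H\le H/\omega\le\log\omega$. So $\varphi(h)>h$ for small $h>0$. As $\varphi$ is continuous and positive on $(0,1]$, there are $\delta,\delta'\in(0,1)$, depending only on $\omega$ and $H$, such that
\begin{equation}\label{eq:trap}
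\varphi\ge\delta+\delta'\quad\text{on }[\delta,1].
\end{equation}

We now follow the algorithm. We claim that at iteration $k$, every window $t>k$ has $a_s=a'_s=0$ for all $s>t$, and hence responds with the uniform policy. This holds for $k=0$, because the flow of $\pi^0$ has zero means from date $2$ on. If it holds at iteration $k$ and $t>k+1$, then windows $t-1$ and $t$ both respond uniformly. The flow computed in window $t$ then has zero means after date $t$, which proves the claim for $k+1$. In particular, the averaged policy of window $k$ is still uniform after $k$ iterations.

Fix $k<T-H$. Let $\hat u_t$ be the mean action implemented at date $t$ by the ensemble $\bar\pi^k$, and put $\hat u_{-1}=2\mu_0[x^1]=1$. We have just seen that $\hat u_k=0$. By \eqref{eq:unique} and Pinsker's inequality,
\[
|\hat u_t-\varphi(\hat u_{t-1})|\le\sqrt{2\Ex_t(\bar\pi^k)}\qquad(0\le t\le k).
\]
If every $\Ex_t(\bar\pi^k)$ were at most $\delta'^2/2$, then \eqref{eq:trap} would give $\hat u_t\ge\delta$ for all $t\le k$, a contradiction. By the same induction, the RH RE has mean action at least $\delta$ at date $k$. Hence $\|z^k_{k,k+1}-z^*_{k,k+1}\|\ge\delta/2$. This proves (b) with $\epsilon_0=\frac12\min(\delta,\delta'^2)$. \qed

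\end{document}
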